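\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,xspace,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\defn}[1]{\textbf{\emph{#1}}}
\newcommand{\Triage}{\textnormal{\textsc{Triage}}\xspace}
\newcommand{\Select}{\textnormal{\textsc{Select}}}
\newcommand{\Deliver}{\textnormal{\textsc{Deliver}}}
\newcommand{\OPT}{\textnormal{\textsc{OPT}}\xspace}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{Contention Resolution with Selective Evictions from a Fast Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In contention resolution, $n$ devices must each deliver a packet over a shared channel that has no scheduler. Biswas, Chaudhary, Hasan, and Young added a second channel that is $\rho$ times faster but can be withdrawn without warning. They showed that a constant number of fast subchannels gives latency within a constant factor of the offline optimum. Their evictions remove every device at once, whereas deployed spectrum sharing removes only some of the devices.

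We study such selective evictions. Device types are partially ordered by vulnerability, and the barred devices may form any down-set. Each barred set persists for at least $\Delta$ slots, where $C\log n\log\log n\le\Delta\le n/\rho$ for a large constant $C$. For every order, every population, and every number $C\le\lambda\le n$ of subchannels, we determine the optimal competitive ratio for expected latency, up to constant factors in the ratio and in $\lambda$. It equals $1+(\rho/n)\Gamma(\lambda)$, where $\Gamma$ sums a covering quantity over dyadic scales.

The lower bound holds for centralized randomized algorithms. The upper bound is attained by \Triage, a decentralized algorithm whose anonymous packets follow fixed priorities and see only whether they themselves are barred. \Triage is given the number of packets of each type, or estimates these numbers at an additive cost in latency. Its switching cost over $M$ barred sets is $\widetilde O(\sqrt{nM}+\lambda\rho M)$.

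When $\Delta\le n/\rho^2$, it follows that a constant ratio takes $\Theta(w)$ subchannels for the worst population on an order of width $w\le\sqrt\rho$. It takes $\Theta(\log^{d-1}\rho)$ subchannels for a uniform population on a fine $d$-dimensional grid, which models $d$ incumbents.
\end{abstract}

\noindent\textbf{Keywords:} Contention resolution, spectrum sharing, online algorithms, resource augmentation, partial orders.

\section{Introduction}

Shared spectrum lets secondary devices borrow a high-capacity band for as long as its incumbent does not need it. Biswas, Chaudhary, Hasan, and Young \cite{bchy} recently gave this arrangement an algorithmic form. In their model, $n$ packets contend for a reliable slow channel and for a channel that is $\rho$ times faster but subject to unpredictable evictions. For $\Omega(\log n)\le\rho\le O(\sqrt n)$, they show that a decentralized algorithm with a constant number of fast subchannels finishes within a constant factor of an offline optimum that has one.

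An eviction in that model removes all devices. In practice it removes some of them. When a federal incumbent becomes active in the Citizens Broadband Radio Service, for example, a \emph{move list} determines which devices must suspend their transmissions \cite{souryal}. Different incumbents bar different devices.

This raises a question that uniform evictions hide: \emph{whose} packets should use the fast channel while it is open? Suppose an algorithm has $\lambda$ subchannels and the devices form $2\lambda$ equal groups. The fast channel is open to everyone for just long enough to carry one group on one subchannel, after which a random group is barred forever. The optimum serves that group first and finishes in $O(n/\rho)$ time. The algorithm has delivered at most half of all packets by the eviction, so on average it must send $n/(4\lambda)$ packets over the slow channel. One eviction has forced a competitive ratio of $\Omega(\rho/\lambda)$.

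Barred sets are not arbitrary, however. A device close to an incumbent is barred whenever a similar device farther away is. If the barred sets are nested, it is natural to serve the most vulnerable devices first, and the example disappears. We determine what happens for every structure between these two extremes.

\head{Our Problem Statement.} We are given a partial order that describes which devices are more vulnerable than which others. For a given population and amount of augmentation, we ask for the best competitive ratio for latency. We also ask whether a decentralized algorithm can attain it while rarely moving packets between the channels.

\subsection{Model}

We follow \cite{bchy}, except in the treatment of evictions. A set $V$ of $n\ge16$ packets is present at time zero. Each packet has a \defn{type} in a finite partial order $(P,\preceq)$ with $q$ elements and width $w$, the size of a largest antichain. We read $\theta\preceq\theta'$ as ``$\theta$ is at least as vulnerable as $\theta'$''. The \defn{population} specifies the number of packets of each type. We identify a set $X$ of types with the set of packets having those types, and $|X|$ always counts packets. A packet knows $P$, its own type, and the parameters $\rho,\lambda,\Delta$ below. It has no identifier.

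\head{Communication Channels.} The \defn{slow channel} offers one transmission \defn{opportunity} per \defn{slot}. The \defn{fast channel} divides each slot into $\rho\ge2$ mini-slots, and gives the online algorithm one opportunity per mini-slot on each of $\lambda\le n$ subchannels. A packet is attached to one channel at a time, initially the slow one, and can enter the fast channel only at a slot boundary. There it uses one subchannel of its choice in each mini-slot. The packets using an opportunity learn whether it had zero, one, or several transmitters. A lone transmitter is \defn{delivered} and leaves; until then a packet is \defn{active}.

\head{Evictions.} A \defn{zone} is a down-set of $P$: if it contains $\theta'$ and $\theta\preceq\theta'$, then it contains $\theta$. A \defn{schedule}, fixed independently of the algorithm's coins, divides time at mini-slot boundaries into \defn{epochs} and assigns a zone to each. Every epoch lasts at least $\Delta$ slots, where $\Delta\le n/\rho$ is a positive integer, and an epoch may last forever.

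The packets in the current zone are \defn{barred} from the fast channel, and the others are \defn{allowed}. At each slot boundary a packet observes this \defn{status} for itself only. A packet that becomes barred while on the fast channel is \defn{evicted}, although a transmission ending at that instant completes. A packet that returns to the slow channel can act there from the first slot boundary at or after its return. Uniform evictions are the case $q=1$.

\head{Metrics.} \defn{Latency} is the number of slots until all packets are delivered. \defn{Switching cost} charges one unit for each batch of packets that moves to the fast channel together, and one unit for each packet that moves back. The offline optimum \OPT knows the schedule, never collides, and has a single fast subchannel. Its latency $T^*$ satisfies $n/(\rho+1)\le T^*\le n$. The \defn{competitive ratio} of an algorithm is the supremum over schedules of its expected latency divided by $T^*$. Logarithms are binary, and ``with high probability'' means with probability $1-O(n^{-10})$.

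\subsection{Main Results}

Suppose we may rescue $s$ packets, after which an adversary bars a zone of at most $k$ packets. The number of packets that it can strand is
$$
\ell(k,s)=\min_{S\subseteq V,\ |S|\le s}\ \ \max_{\text{zones }Z,\ |Z|\le k}|Z\setminus S|.
$$
Define the \defn{scales} $k_j=2^j\rho\Delta$ and, for $\mu\ge1$, the \defn{stranding sum}
$$
\Gamma(\mu)=\sum_{j\ge0}\ell(k_j,\mu k_j).
$$
The terms with $\mu k_j\ge n$ vanish. Throughout, $C$ is a sufficiently large absolute constant. Our decentralized algorithm \Triage has the following guarantee.

\begin{theorem}\label{thm:upper}
Suppose $\lambda\ge C$ and $\Delta\ge C\log n\log\log n$. If the packets know the population, let $\tau=0$. If they know nothing about it, not even $n$, let $\tau=w\log^2n\log(q+1)$ and assume $\tau\le n$. On every schedule, both with high probability and in expectation, \Triage has latency at most
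$$
L=O\bigl(T^*+\Gamma(\lambda/C)+\rho\tau\bigr)
$$
and switching cost $O\bigl(\sqrt{nM}+\lambda\rho M\log n\log\log n\bigr)$, where $M$ is the number of epochs that begin before time $L$.
\end{theorem}

Our lower bounds also treat adversaries that can use only some zones. Call a family of zones \defn{generating} if it contains $\emptyset$, is closed under union, and, whenever $\theta\not\preceq\theta'$, has a member containing $\theta'$ but not $\theta$. Such a family arises when any collection of incumbents may be active together and $\preceq$ is the order that their barred sets induce.

\begin{theorem}\label{thm:lower}
Let $\mathcal A$ be a randomized online algorithm with $\lambda$ subchannels. It may be centralized, know the population, and see the current zone.
\begin{enumerate}[label=(\Alph*),itemsep=2pt,topsep=3pt]
\item On some schedule with $T^*\le4n/\rho$, the expected latency of $\mathcal A$ is at least $\Gamma(6\lambda)/2$.
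\item For every generating family and every scale $k_j<n$, some schedule that uses only this family has $T^*\le2n/\rho+w(\Delta+1)$ and forces expected latency at least $\ell(k_j,6\lambda k_j)/2$.
\item Let $P$ consist of two types $\theta_1\prec\theta_2$ with $n/8$ and $7n/8$ packets, and let $\rho\Delta\le n/8$. If $\mathcal A$ has competitive ratio at most $\rho/24$, then on some schedule its expected switching cost is at least $n/(16\lambda\rho\Delta)$, while \OPT attains latency $T^*$ with switching cost at most $2$.
\end{enumerate}
\end{theorem}

Let $R(\lambda)$ be the best competitive ratio achievable for a given order and population. Barring everyone shows that $R(\lambda)\ge1$. Under the hypotheses of Theorem~\ref{thm:upper}, we therefore have
\begin{equation}\label{eq:main}
\Omega\Bigl(1+\frac\rho n\,\Gamma(6\lambda)\Bigr)\ \le\ R(\lambda)\ \le\ O\Bigl(1+\frac\rho n\,\Gamma(\lambda/C)\Bigr),
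\end{equation}
with constants that depend on neither the order nor the population. The upper bound needs no knowledge of the population if $\rho^2w\log^2n\log(q+1)\le n$. Thus central control, sight of the whole zone, and adaptive priorities are together worth only constant factors.

Scales below $n/\rho$ contribute at most $2n/\rho$ to $\Gamma$, and only $O(\log\rho)$ other terms are nonzero. When $w\Delta\le n/\rho$, part (B) therefore recovers the term $(\rho/n)\Gamma(6\lambda)$ for any generating family, up to a factor $O(\log\rho)$ and an additive constant. Part (C) explains why we bound switching cost in terms of $M$. The ratio $O(\rho+\sqrt n)$ against the switching cost of \OPT, which holds for one type \cite{bchy}, is already impossible for two types when $\lambda,\rho,\Delta$ are polylogarithmic and $\rho$ is large.

Evaluating $\Gamma$ shows how widely the required augmentation can vary.

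\begin{corollary}\label{cor:examples}
Suppose $\lambda\ge C$ and $C\log n\log\log n\le\Delta\le n/\rho^2$.
\begin{enumerate}[label=(\Alph*),itemsep=2pt,topsep=3pt]
\item Every population has $R(\lambda)=O(1+\rho/\lambda)$, and $R(\lambda)=O(1)$ if $\lambda\ge Cw$. If the packets are divided equally among $w$ incomparable types and $\lambda\le w/24$, then $R(\lambda)=\Theta(1+\rho/\lambda)$.
\item Fix $d\ge2$. Let the packets be divided equally among the types $\{1,\dots,\beta\}^d$, ordered coordinatewise, where $\beta\ge\rho$ is a power of two. For constants $c_1,c_2>0$ depending on $d$,
$$
\Omega\bigl(1+\rho\,2^{-c_1\lambda^{1/(d-1)}}\bigr)\le R(\lambda)\le O\bigl(1+\rho\,2^{-c_2\lambda^{1/(d-1)}}\bigr).
$$
Hence $\Theta(\log^{d-1}\rho)$ subchannels are necessary and sufficient for a constant ratio.
\end{enumerate}
\end{corollary}

In part (B), coordinate $i$ ranks the devices by distance from incumbent $i$. The lower bound uses a single scale. By Theorem~\ref{thm:lower}(B), when $w\Delta\le n/\rho$ it holds even if each incumbent can only bar the devices within some distance of itself.

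Long epochs are what allow \Triage to keep its switching cost low. For latency alone, \eqref{eq:main} also holds for every $\Delta\ge3$, provided that $\lambda\ge C$, $\rho\ge C\log n\log\log n$, and the population is known (Proposition~\ref{prop:short}). We have not optimized $C$, and we do not bound the local computation that determines the priorities.

\section{Related Work}

The closest work concerns spectrum sharing, contention resolution, and online scheduling with restricted eligibility.

\head{Dynamic Spectrum Sharing.} Souryal and Nguyen \cite{souryal} describe and analyze the move lists used for incumbent protection. Our channels and cost measures are those of Biswas et al.\ \cite{bchy}. For uniform evictions, their algorithm has constant competitive ratio and switching cost $O(m\rho+\sqrt{mn})$, where $m$ counts the availability intervals used by \OPT. We borrow their reporting slot, their initial size estimate, and their idea of growing batches additively and counting them with Cauchy--Schwarz. For $q=1$ their theorem is sharper than ours: it needs only availability intervals of constant length and has no logarithmic factor in the switching cost.

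\head{Contention Resolution.} See \cite{survey} for a survey. We use the tree-splitting algorithm of Capetanakis \cite{capetanakis} and Tsybakov and Mikhailov \cite{tsybakov}, and Willard's binary search over transmission probabilities \cite{willard}. Devices also have individual access times in the work of Agrawal et al.\ \cite{deadlines}, where each packet knows its deadline, and in that of Bender et al.\ \cite{scheduler}, where an adversarial scheduler determines when players act. In our setting the restrictions are unannounced, and the benchmark is an optimum that foresees them.

\head{Online Matching, Scheduling, and Covering.} Without collisions and switching, our problem resembles online bipartite matching \cite{kvv} with speed augmentation \cite{speed}: mini-slots arrive online and are adjacent to the allowed packets. The loss of $\Theta(n/\lambda)$ packets in the unstructured case is the analogue of the familiar bounds for greedy matching. Tassiulas and Ephremides \cite{te} study queues whose connectivity to a server varies at random. Hierarchical eligibility is known to help in online load balancing \cite{hierarchical}, where it is the jobs that arrive online. Epstein et al.\ \cite{universal} use doubling to build one job order that withstands all breakdown patterns of a machine, and our priorities are built in the same spirit.

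The quantity $\ell$ has relatives in active learning. The union of all small zones corresponds to the disagreement region \cite{hanneke}, covers with exceptions to the refinement of Zhang and Chaudhuri \cite{zhang}, and the width to the star number \cite{star}. We know of no earlier characterization like \eqref{eq:main}, even for centralized scheduling.

\section{Algorithm Specification}

\Triage gives each packet a fixed priority class and then serves the allowed packets in order of class.

\subsection{Preliminaries}\label{sec:prelim}

\noindent{\bf Population estimates.} By Dilworth's theorem \cite{dilworth}, we can fix a partition of $P$ into $w$ chains. A zone $Z$ meets each chain $c$ in a possibly empty initial segment, or \defn{prefix}, $Z_c$. A setup stage ends at time $t_0$, when the active packets form a set $V'$ with $|V\setminus V'|\le t_0$. It provides a common number $N$ and a common estimate $\widehat n(X)$ for every prefix $X$, such that
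\begin{equation}\label{eq:estimates}
n\le N\le32n,\qquad |X\cap V'|\le\widehat n(X)\le8|X|.
\end{equation}
If the population is known, take $t_0=0$, $N=n$, and $\widehat n(X)=|X|$. Otherwise, Appendix~\ref{sec:estimation} achieves \eqref{eq:estimates} with $t_0=O(\tau)$, with high probability.

\head{Priority classes.} Let $\mu=\lambda/C$, and let $J$ be the least index with $k_J\ge N$. For $j<J$, a \defn{candidate} is a union $S$ of prefixes $S_c$, one per chain, with $\sum_c\widehat n(S_c)\le256\mu k_j$. Its \defn{defect} is the maximum of
$$
\sum_{c:\ Z_c\not\subseteq S_c}\widehat n(Z_c)\qquad\text{over zones $Z$ with }\sum_c\widehat n(Z_c)\le8k_j.
$$
Let $S_j$ be a candidate of least defect, with ties broken by a fixed rule, and let $S_J=P$. This imitates the definition of $\ell$ using only the estimates. The \defn{class} of a packet is the least $j$ for which it lies in $S_j$. Let $V_j$ be the set of packets in $V'$ of class at most $j$.

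\head{Contention primitives.} Let $b=\lceil\log N\rceil$, let $h$ be a large constant multiple of $b$, and let $K=64$. In a \defn{test}, each participant $v$ transmits independently with a given probability $p_v$ in each of $h$ opportunities. The test is \defn{heavy} if at least half of them are nonempty, and \defn{light} otherwise.

$\Select(z)$ picks about $z$ participants of the smallest classes. For $i=j(b+1)+r$ with $0\le j\le J$ and $0\le r\le b$, let $\omega_i(v)$ be $1$, $2^{r-b}$, or $0$ according as the class of $v$ is less than, equal to, or greater than $j$. Let $Q=(J+1)(b+1)$ and $\omega_Q\equiv1$. Index $i$ is tested with $p_v=\omega_i(v)/(16z)$. Treating $0$ as light and $Q$ as heavy, a binary search finds a heavy index $i$ whose predecessor is light. Each remaining participant then selects itself independently with probability $\omega_i(v)$. Since $J\le b$, we can pad the call to exactly $F_0=h\lceil2\log(b+1)\rceil$ opportunities.

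\defn{Tree splitting} keeps a stack of groups, initially one group of all participants. In each opportunity the top group is removed and transmits. After a collision, its members flip fair coins to form two groups, and both are pushed. $\Deliver(z)$ runs tree splitting for $\lfloor9z\rfloor$ opportunities.

\subsection{Algorithm Specification and Intuition}

From time $t_0$ onward, time is divided into \defn{frames} of $F$ slots. We set
$$
F=20KF_0=O(\log N\log\log N),\qquad y=\lambda\rho F_0,\qquad x=y/K.
$$
The hypotheses of Theorem~\ref{thm:upper} give $\Delta\ge3F$ and $x\ge F_0$. A nonempty setup is padded so that $t_0\ge F$. Admissions follow the sequence defined by $a_1=0$, $g_i=\lceil i/y\rceil$, and $a_{i+1}=a_i+g_i$. Figure~\ref{fig:triage} gives the algorithm.

\begin{figure}[t]
\noindent\rule{\linewidth}{0.4pt}
\small
Run the setup and compute the classes. Then execute $2\lceil N/F_0\rceil$ frames. At the start of a frame, the packets selected in Step 3 of the previous frame enter the fast channel if they are still allowed. The two channels then work in parallel.

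\smallskip
\emph{Packets on the slow channel:}
\begin{enumerate}[itemsep=1pt,topsep=2pt]
\item \textbf{Report.} In the first slot, a packet transmits if its status differs from its status at the start of the previous frame. The \defn{age} of the frame is $0$ if this slot is nonempty or this is the first frame. Otherwise it is one more than the previous age.
\item \textbf{Drain.} All packets run $\Select(F_0)$, and those selected run $\Deliver(KF_0)$.
\item \textbf{Admit.} If the age equals some $a_i$, the packets that were allowed at the start of the frame run $\Select(g_ix)$.
\end{enumerate}
\emph{Packets on the fast channel:}
\begin{enumerate}[start=4,itemsep=1pt,topsep=2pt]
\item \textbf{Serve.} All packets run $\Select(y)$ on the first subchannel. Each selected packet picks a uniformly random subchannel and runs $\Deliver(2Ky/\lambda)$ there. An evicted packet stays silent until the frame ends.
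\end{enumerate}
\emph{Cleanup:} After the last frame, any active packets return to the slow channel and run tree splitting to completion.

\noindent\rule{\linewidth}{0.4pt}
\caption{\Triage. Steps 1--3 take at most $1+(9K+2)F_0\le F$ slots. Step 4 takes at most $F_0+18K\rho F_0\le\rho F$ mini-slots.}\label{fig:triage}
\end{figure}

\head{Why Priorities Are Applied Twice.} Step 3 decides who enters the fast channel, and Step 4 decides who is served there. A large batch supplies work for many frames. If a change of zone allows more urgent packets in the meantime, they enter in a new batch and overtake the old one in Step 4. No batch has to be recalled, and the two channels never need to communicate.

\head{Shared State.} The only changing state is the age, which only packets on the slow channel need. A packet that returns has been evicted, so it reports, and the age is reset for everyone.

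\section{Technical Overview}

We sketch the arguments for a known population. The appendix contains the complete proofs.

\head{Why Fixed Priorities Suffice.} Consider the set $U_j$ of packets of class at most $j$ that are still active shortly after \OPT finishes. Whenever one of them was allowed, \Triage was delivering $\Omega(\lambda)$ packets of $V_j$ per mini-slot. Since $|V_j|=O(\mu k_j)$, this happened in at most $k_j/4$ mini-slots.

Now let $D_j$ be the smallest zone containing $U_j$. If a packet of $D_j$ is allowed, then so is a packet of $U_j$. Hence \OPT delivered all of $D_j$ using those few mini-slots and the slow channel, and $|D_j|\le T^*+k_j/4$. For $k_j\ge4T^*$, the zone $D_j$ is therefore small enough to have been covered at the \emph{previous} scale. The packets of class $j$ in $U_j$ are among the exceptions to that cover. Summing the exceptions over all scales gives $\Gamma$.

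\head{Switching Cost.} Between two reports, the $i$th batch has $\Theta(i+y)$ packets, unless it exhausts the waiting allowed packets. Reaching batch $A$ thus requires $\Omega(A^2)$ entries to the fast channel. Step 4 keeps pace with admissions, so the number of packets on the fast channel grows by only $O(A+y)$ between reports. We charge all evictions to this growth.

\head{Lower Bounds.} The minimax theorem turns $\ell$ into a random zone at each scale that no small rescue set covers well. The adversary waits $k_j$ mini-slots, which lets \OPT empty the $j$th zone, and then bars that zone forever. Because the scales grow geometrically, everything that happened at earlier scales amounts to a constant factor in the size of the rescue set. The losses at the different scales therefore add up.

\section{Conclusion and Future Work}

Under selective evictions, the achievable latency depends on how the possible barred sets overlap. When any down-set may be barred and epochs are not too short, the stranding sum captures this dependence up to constant factors in the ratio and the augmentation. Fixed priorities attain the bound without central control. It remains open whether our switching-cost bound can be kept with epochs of constant length, and for which orders good covers can be computed efficiently. Several fast bands, each with its own order, would be a natural next step.

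\begin{thebibliography}{99}
\small
\bibitem{deadlines} K.~Agrawal, M.~A. Bender, J.~T. Fineman, S.~Gilbert, and M.~Young. Contention resolution with message deadlines. In \emph{Proc.\ SPAA}, pages 23--35, 2020.
\bibitem{survey} I.~Banicescu, T.~Chakraborty, S.~Gilbert, and M.~Young. A survey on adversarial contention resolution. \emph{ACM Computing Surveys}, 57(11), 2025.
\bibitem{hierarchical} A.~Bar-Noy, A.~Freund, and J.~Naor. On-line load balancing in a hierarchical server topology. \emph{SIAM Journal on Computing}, 31(2), 2001.
\bibitem{scheduler} M.~A. Bender, M.~Farach-Colton, A.~Krapivin, P.~Kundu, J.~Kuszmaul, M.~Kuszmaul, W.~Kuszmaul, and J.~Liang. Contention resolution against an adversarial scheduler. arXiv:2611.09747, 2026.
\bibitem{bchy} U.~Biswas, V.~Chaudhary, S.~Hasan, and M.~Young. Contention resolution with a fast-but-fickle channel. arXiv:2611.12843, 2026.
\bibitem{capetanakis} J.~Capetanakis. Tree algorithms for packet broadcast channels. \emph{IEEE Transactions on Information Theory}, 25(5), 1979.
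\bibitem{dilworth} R.~P. Dilworth. A decomposition theorem for partially ordered sets. \emph{Annals of Mathematics}, 51(1), 1950.
\bibitem{universal} L.~Epstein, A.~Levin, A.~Marchetti-Spaccamela, N.~Megow, J.~Mestre, M.~Skutella, and L.~Stougie. Universal sequencing on an unreliable machine. \emph{SIAM Journal on Computing}, 41(3), 2012.
\bibitem{hanneke} S.~Hanneke. A bound on the label complexity of agnostic active learning. In \emph{Proc.\ ICML}, 2007.
\bibitem{star} S.~Hanneke and L.~Yang. Minimax analysis of active learning. \emph{Journal of Machine Learning Research}, 16, 2015.
\bibitem{speed} B.~Kalyanasundaram and K.~Pruhs. Speed is as powerful as clairvoyance. \emph{Journal of the ACM}, 47(4), 2000.
\bibitem{kvv} R.~M. Karp, U.~V. Vazirani, and V.~V. Vazirani. An optimal algorithm for on-line bipartite matching. In \emph{Proc.\ STOC}, 1990.
\bibitem{souryal} M.~R. Souryal and T.~T. Nguyen. Deterministic move lists for federal incumbent protection in the CBRS band. \emph{IEEE Transactions on Cognitive Communications and Networking}, 2020. doi:10.1109/TCCN.2020.3030643.
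\bibitem{te} L.~Tassiulas and A.~Ephremides. Dynamic server allocation to parallel queues with randomly varying connectivity. \emph{IEEE Transactions on Information Theory}, 39(2), 1993.
\bibitem{tsybakov} B.~S. Tsybakov and V.~A. Mikhailov. Free synchronous packet access in a broadcast channel with feedback. \emph{Problemy Peredachi Informatsii}, 14(4), 1978.
\bibitem{willard} D.~E. Willard. Log-logarithmic selection resolution protocols in a multiple access channel. \emph{SIAM Journal on Computing}, 15(2), 1986.
\bibitem{zhang} C.~Zhang and K.~Chaudhuri. Beyond disagreement-based agnostic active learning. In \emph{Proc.\ NIPS}, 2014.
\end{thebibliography}

\clearpage
\appendix

\section{Supporting Analysis}

This appendix proves Theorem~\ref{thm:upper} and its variant for short epochs.

\subsection{Guarantees of the Primitives}

The next three lemmas assume that participants leave only by being delivered.

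\begin{lemma}\label{lem:test}
Except with probability $2e^{-h/32}$, the following holds. If a test is heavy, then $\sum_vp_v>1/4$ at its start. If it is light, then $\sum_vp_v<1$ at its end. The sums range over active participants.
\end{lemma}
\begin{proof}
The sum never increases. Given the past, an opportunity is nonempty with probability at most $1/4$ if the sum is at most $1/4$. It is nonempty with probability at least $1-1/e>5/8$ if the sum is at least $1$. The Azuma--Hoeffding inequality gives the first claim directly. For the second, apply the inequality after counting as nonempty every opportunity that begins with a sum below $1$. This changes nothing if the final sum is at least $1$.
\end{proof}

\begin{lemma}\label{lem:select}
Let $N\ge n$ and $z\ge F_0$. Except with probability $e^{-\Omega(h)}$, $\Select(z)$ selects at most $Kz$ packets, and has the following property. If a participant $u$ remains active and unselected, then at least $z$ packets are selected, and none has a larger class than $u$.
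\end{lemma}
\begin{proof}
Let $W_i$ be the sum of $\omega_i$ over the initial participants. Since $n2^{-b}\le1$, we have $W_0\le1$ and $W_{i+1}\le2W_i+1$. At most $F_0\le z$ participants are delivered during the call. By Lemma~\ref{lem:test}, we may assume that every light index has $W_i<17z$ and every heavy index $i<Q$ has $W_i>4z$.

The final index $i$ has a light predecessor, so $W_i\le35z$. By a Chernoff bound, at most $64z$ packets are selected. If $i=Q$, every remaining participant is selected. Otherwise the remaining weight is at least $3z$, and a Chernoff bound gives at least $z$ selected packets. Write $i=j(b+1)+r$ with $0\le r\le b$. Then the selected packets have class at most $j$, and the unselected ones have class at least $j$.
\end{proof}

\begin{lemma}\label{lem:deliver}
For $z\ge2$, a call to $\Deliver(z)$ with at most $z$ participants delivers them all, except with probability $e^{-z/2}$. Tree splitting with $n$ participants finishes in $O(n)$ expected opportunities.
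\end{lemma}
\begin{proof}
Call a split \emph{proper} if both new groups are nonempty. Given the past, each split is proper with probability at least $1/2$, and at most $z-1$ splits are proper. By the Azuma--Hoeffding inequality, there are more than $4z$ collisions with probability at most $e^{-z/2}$. The expected number of collisions is at most $2z$. A run with $r$ collisions uses $2r+1$ opportunities, and $8z+1\le\lfloor9z\rfloor$.
\end{proof}

Let $G$ be the \emph{good event} that all of the following hold:
\begin{itemize}[itemsep=1pt,topsep=3pt]
\item the setup satisfies \eqref{eq:estimates} and $t_0=O(\tau)$;
\item every call to \Select\ and \Deliver\ meets its guarantee;
\item no subchannel receives more than $2Ky/\lambda$ packets in Step 4.
\end{itemize}
Step 4 is judged here by what it would do with the same coins if nobody were evicted during the frame. The third item follows from a Chernoff bound, because the expected load is at most $Ky/\lambda$, which exceeds $h$. There are $O(n)$ frames and at most $n$ subchannels. A union bound and Lemma~\ref{lem:setup} therefore give $\Pr(\neg G)=O(n^{-10})$.

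\subsection{Progress on the Two Channels}

Call a frame \defn{calm} if every packet that is active at its end has the same status then as at its start. Equivalently, the next reporting slot is empty. An evicted packet stays active and barred until the frame ends, so a calm frame has no evictions. A \defn{period} is a maximal run of frames, all calm except possibly the last. Its frames have ages $0,1,2,\dots$.

A frame that is not calm contains a change of zone, where a change at a frame boundary belongs to the earlier frame. Since $\Delta\ge3F$, the indices of two such frames differ by at least three. So every period after the first has at least three frames, unless the execution ends sooner. If $t_0=0$, the same is true of the first period.

Within a period, let $B_i$ be the set selected in Step 3 at age $a_i$. We call the $g_i$ frames of ages $a_i+1,\dots,a_{i+1}$ \defn{block} $i$. On $G$,
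\begin{equation}\label{eq:batch}
|B_i|\le Kg_ix=g_iy\le i+y.
\end{equation}

\begin{lemma}\label{lem:drain}
On $G$, if $r$ packets are active at the start of a frame, they are all delivered within $2\lceil r/F_0\rceil$ frames. In particular, cleanup is never reached.
\end{lemma}
\begin{proof}
In a calm frame, Step 2 delivers at least $F_0$ packets or empties the slow channel. Step 4 delivers at least $y\ge F_0$ packets or empties the fast channel. One of any two consecutive frames is calm.
\end{proof}

\begin{lemma}\label{lem:service}
On $G$, suppose that the frames of ages $0,\dots,r$ in a period are calm. Suppose also that some $u\in V_j$ is allowed at the start of the period and is still active after these frames. Then they deliver at least $rx$ packets of $V_j$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:select} and~\ref{lem:deliver}, a calm frame delivers either every packet of $V_j$ on the fast channel or at least $y$ of them. It suffices to show that the first $g\le g_i$ frames of block $i$ deliver $gx$ packets of $V_j$, whenever their ages are at most $r$.

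If $u$ is on the fast channel when the block starts, it stays there undelivered. Each of the $g$ frames then delivers at least $y\ge x$ packets of $V_j$. Otherwise $u$ took part in the selection of $B_i$ and was not selected. Then $B_i\subseteq V_j$ and $|B_i|\ge g_ix$, by Lemma~\ref{lem:select}. All of $B_i$ enters, because the frame of age $a_i$ is calm. The $g$ frames therefore deliver at least $\min\{g_ix,gy\}\ge gx$ packets of $V_j$.
\end{proof}

Let $H$ be the first frame boundary at or after time $T^*+\Delta+4F$. Let $U$ be the set of packets active at time $H$, and let $U_j=U\cap V_j$. Let $\alpha_j$ count the mini-slots in $[3t_0,T^*+\Delta)$ during which some packet of $U_j$ is allowed. From \eqref{eq:estimates}, the size limit on candidates, and $n\le k_J$, we have
\begin{equation}\label{eq:classes}
|V_j|\le\sum_{i\le j}256\mu k_i\le512\mu k_j\qquad(0\le j\le J).
\end{equation}

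\begin{lemma}\label{lem:rare}
On $G$, we have $\alpha_j\le k_j/4$ for every $j\le J$.
\end{lemma}
\begin{proof}
Suppose that $u\in U_j$ is allowed in a mini-slot counted by $\alpha_j$. The frame containing this mini-slot has at most one change of zone, so $u$ is allowed at its start or at its end. If only the latter holds, then $u$ reports and a new period begins. Thus the frame lies in, or immediately precedes, a period at whose start $u$ is allowed.

This period starts before $T^*+\Delta+F$ and ends after $3t_0$. It therefore has $p\ge3$ frames before $H$. For the first period with $t_0>0$, this uses $3t_0\ge t_0+2F$. By Lemma~\ref{lem:service}, the period delivers at least $(p-2)x$ packets of $V_j$. It accounts for at most $p+1\le4(p-2)$ frames. Summing over such periods and using \eqref{eq:classes} gives
$$
\alpha_j\le\frac{4\rho F\,|V_j|}{x}=\frac{80K^2|V_j|}{\lambda}\le\frac{80\cdot512\,K^2}{C}\,k_j\le\frac{k_j}4.\qedhere
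$$
\end{proof}

\subsection{Counting the Stranded Packets}

Write $\ell_j=\ell(k_j,\mu k_j)$. We first check that the estimates yield good covers.

\begin{lemma}\label{lem:cover}
Assume \eqref{eq:estimates}, and let $j<J$ satisfy $t_0\le8k_j$. Every zone $Z$ with $|Z|\le k_j$ contains at most $16\ell_{j+4}$ packets of $V'\setminus S_j$.
\end{lemma}
\begin{proof}
Such a zone has $\sum_c\widehat n(Z_c)\le8k_j$, so the number in question is at most the defect of $S_j$. It remains to exhibit a candidate of defect at most $16\ell_{j+4}$.

Let $S\subseteq V$ attain $\ell_{j+4}$, so that $|S|\le16\mu k_j$. Let $S^*_c$ be the longest prefix of chain $c$ with at most $2|S\cap c|$ packets. Then $\sum_c\widehat n(S_c^*)\le16|S|$, so the union $S^*$ of these prefixes is a candidate.

Take any zone $Y$ with $\sum_c\widehat n(Y_c)\le8k_j$. Then $|Y|\le8k_j+t_0\le k_{j+4}$, and so $|Y\setminus S|\le\ell_{j+4}$. If $Y_c\not\subseteq S_c^*$, then $|Y_c|>2|S\cap c|$, which gives $\widehat n(Y_c)\le8|Y_c|\le16|Y_c\setminus S|$. Summing over these chains bounds the defect of $S^*$.
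\end{proof}

The next lemma uses nothing about the algorithm except its classes.

\begin{lemma}\label{lem:stranded}
Assume \eqref{eq:estimates}, and let $\sigma=T^*+3\rho t_0$. If $U\subseteq V'$ is any set for which $\alpha_j\le k_j/4$ for all $j\le J$, then $|U|\le2\sigma+16\Gamma(\mu)$.
\end{lemma}
\begin{proof}
Let $D_j$ be the smallest zone containing $U_j$. The type of every $v\in D_j$ is at most the type of some $u\in U_j$, so $u$ is allowed whenever $v$ is. Hence \OPT delivers each packet of $D_j$ on the slow channel, or in a mini-slot before time $3t_0$, or in a mini-slot counted by $\alpha_j$. Therefore
$$
|U_j|\le|D_j|\le\sigma+k_j/4.
$$

\noindent{\it Case 1: $k_j<4\sigma$.} Applying this bound to the largest such $j\le J$, we see that these classes together contain at most $2\sigma$ packets of $U$.

\smallskip\noindent{\it Case 2: $k_j\ge4\sigma$ and $j\ge1$.} Now $|D_j|\le k_{j-1}$ and $t_0\le k_{j-1}$. The packets of class $j$ in $U$ lie in $D_j$ and in $V'\setminus S_{j-1}$. By Lemma~\ref{lem:cover}, there are at most $16\ell_{j+3}$ of them.

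\smallskip\noindent{\it Case 3: $k_0\ge4\sigma$ and $j=0$.} Now $3t_0\le\Delta/4$. If a packet of $U_0$ were allowed before time $T^*$, that epoch would last at least $\Delta$ slots before time $T^*+\Delta$. This would give $\alpha_0\ge3k_0/4$, a contradiction. So \OPT delivers all of $U_0$ on the slow channel, and $|U_0|\le\sigma$.

\smallskip
Cases 1 and 3 cannot both occur. Adding the bounds proves the lemma.
\end{proof}

\subsection{Switching Cost}

\begin{lemma}\label{lem:switching}
On $G$, an execution with at most $M$ periods has switching cost $O(\sqrt{nM}+My)$.
\end{lemma}
\begin{proof}
For a period $\Pi$, let $A_\Pi$ be the largest $i$ with $B_i\ne\emptyset$, or $0$ if there is none. Let $E_\Pi$ be the number of evictions in $\Pi$. Put $A=\sum_\Pi A_\Pi$ and $E=\sum_\Pi E_\Pi$. No packet returns voluntarily on $G$, so the cost is at most $A+E$.

\smallskip\noindent{\it Evictions.} Let $\phi$ be the number of packets on the fast channel at the start of $\Pi$, including any batch that enters at that moment. Let $\phi'$ be the same number for the next period, or $0$ if there is none. Just before $B_1$ enters, the fast channel holds at most $\phi$ packets. If this is true for $B_i$ and block $i$ is calm, then it is true for $B_{i+1}$. Indeed, $|B_i|\le g_iy$, and each of the $g_i$ frames delivers $y$ packets or empties the channel.

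At the start of the last frame of $\Pi$, the fast channel thus holds at most $\phi$ packets plus the size of one batch. At most one more batch is selected in that frame, and all evictions of $\Pi$ occur in it. By \eqref{eq:batch}, $E_\Pi+\phi'\le\phi+2(A_\Pi+y)$. The first period has $\phi=0$, so summing gives
$$
E\le2A+2My.
$$

\noindent{\it Admissions.} Let $i<A_\Pi$. A packet of $B_{A_\Pi}$ took part in the selection of $B_i$ and was not selected. Hence $|B_i|\ge g_ix\ge i/K$, and all of $B_i$ entered. Every entry to the fast channel ends in a delivery or an eviction, so $\sum_\Pi A_\Pi(A_\Pi-1)\le2K(n+E)$. By Cauchy--Schwarz,
$$
\frac{A^2}M\le\sum_\Pi A_\Pi^2\le A+2K(n+2A+2My).
$$
It follows that $A=O(\sqrt{nM}+My)$, and the same bound then holds for $E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
On $G$, Lemmas~\ref{lem:rare} and~\ref{lem:stranded} give $|U|=O(T^*+\rho\tau+\Gamma(\mu))$. By Lemma~\ref{lem:drain}, the execution ends by time $H+O(|U|+F)$. Since $3F\le\Delta\le n/\rho\le2T^*$, we have $H=O(T^*+\tau)$, and the latency bound follows. Each period after the first is caused by a different change of zone before the execution ends. There are therefore at most $M$ periods. Lemma~\ref{lem:switching} gives the switching cost, as $y=O(\lambda\rho\log n\log\log n)$.

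It remains to bound the contribution of $\neg G$ to the expectations. In every execution, the frames take $O(N)$ slots and the switching cost is $O(nN)$. Cleanup uses fresh coins and takes $O(n)$ expected slots. By Lemma~\ref{lem:setup} and $\Pr(\neg G)=O(n^{-10})$, both contributions are $O(1)$.
\end{proof}

\subsection{Short Epochs}

\begin{proposition}\label{prop:short}
Suppose that $\lambda\ge C$, $\Delta\ge3$, $\rho\ge C\log n\log\log n$, and the population is known. Then a decentralized algorithm has expected latency $O(T^*+\Gamma(\lambda/C))$. No bound on its switching cost is claimed.
\end{proposition}
\begin{proof}
Use the same classes, with $t_0=0$. In every even slot, all allowed packets enter the fast channel, run Step 4 with $y=\lambda\rho/(20K)$, and return. Since $\rho\ge F$, this fits in one slot and $y/\lambda\ge F_0$. In the odd slots, all active packets execute a single run of tree splitting on the slow channel.

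Let $U$ be the set of packets active at time $H=T^*+2\Delta$, and cut the schedule at $H$. An epoch that begins before $T^*+\Delta$ then has length $t\ge3$, so it contains at least $t/5$ whole even slots. With high probability, each such slot in which a packet of $U_j$ is allowed delivers at least $y$ packets of $V_j$. By \eqref{eq:classes}, $\alpha_j\le5\rho|V_j|/y\le k_j/4$. Lemma~\ref{lem:stranded} now gives $\mathrm E|U|=O(T^*+\Gamma(\mu))$.

At time $H$ the stack holds at most $H+1$ groups. At most $|U|$ proper splits remain, even if packets also leave through the fast channel. As in Lemma~\ref{lem:deliver}, the run ends after $O(H+|U|)$ further steps in expectation.
\end{proof}

\section{Lower Bounds}

\subsection{Latency}

\begin{lemma}\label{lem:minimax}
For all $k$ and $s$, there is a random zone $Z$ with $|Z|\le k$ such that $\mathrm E|Z\setminus A|\ge\ell(k,2s)/2$ for every fixed $A\subseteq V$ with $|A|\le s$.
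\end{lemma}
\begin{proof}
Consider the finite zero-sum game with payoff $|Z\setminus A|$. Given any random set $A$ with $|A|\le s$, let $S=\{v:\Pr(v\in A)\ge1/2\}$. Then $|S|\le2s$, so some zone with $|Z|\le k$ has $|Z\setminus S|\ge\ell(k,2s)$. For this zone, $\mathrm E|Z\setminus A|\ge\ell(k,2s)/2$. The minimax theorem gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(A)]
For each $j$ with $k_j<n$, independently draw a zone $Z_j$ from Lemma~\ref{lem:minimax} with $k=k_j$ and $s=3\lambda k_j$. Epoch $j$ lasts $2^j\Delta$ slots and has zone $Y_j=Z_0\cup\dots\cup Z_{j-1}$, where $Y_0=\emptyset$. After these epochs, the union of all the $Z_j$ is barred forever.

Epoch $j$ has $k_j$ mini-slots, so \OPT can deliver $Z_j\setminus Y_j$ during it. These epochs take less than $2n/\rho$ slots in total. The remaining packets are never barred and need at most $\lceil n/\rho\rceil$ more slots. Thus $T^*\le4n/\rho$.

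Let $A_j$ be the set of packets that $\mathcal A$ delivers on the fast channel by the end of epoch $j$. The set $A_j\cup Y_j$ is independent of $Z_j$, and its size is at most $2\lambda k_j+k_j\le3\lambda k_j$. Hence $X_j=Z_j\setminus(A_j\cup Y_j)$ has expected size at least $\ell(k_j,6\lambda k_j)/2$. The sets $X_j$ are disjoint, and the packets of $X_j$ are barred forever after epoch $j$. Each of them needs its own slot on the slow channel. The expected latency is therefore at least $\Gamma(6\lambda)/2$, and averaging over the zones yields a fixed schedule.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(B)]
Draw one zone $Z=Z_j$ as above. Since $|Z|<n$, some type lies outside $Z$. Let $\theta$ be a minimal such type; there are at most $w$ choices. Every $\theta'\in Z$ has $\theta\not\preceq\theta'$, so some member of the family contains $\theta'$ but not $\theta$. The union $Z^\theta$ of these members belongs to the family and contains $Z$. It avoids $\theta$, and hence every type above $\theta$.

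Assign each packet outside $Z$ to a minimal type $\theta$ that is at most its own type, and let $n^\theta$ count the packets assigned to $\theta$. The schedule bars nobody for $2^j\Delta$ slots. It then uses each $Z^\theta$ in turn for $\Delta+\lceil n^\theta/\rho\rceil$ slots, and keeps the last one forever.

\OPT can deliver $Z$ in the first epoch and every other packet in the epoch of its assigned type. This gives the bound on $T^*$. The algorithm delivers at most $\lambda k_j$ packets on the fast channel in the first epoch, independently of $Z$, and the rest of $Z$ must use the slow channel. Lemma~\ref{lem:minimax} and averaging finish the proof.
\end{proof}

\subsection{Switching-Cost Ratio}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(C)]
Let $r=\lceil n/(8\rho\Delta)\rceil$. Begin with $2r$ epochs of $\Delta$ slots each, alternating between the zones $\emptyset$ and $\{\theta_1\}$. They end at time $t=2r\Delta\le n/(2\rho)$. Afterward, schedule $I_1$ bars $\theta_1$ forever, and schedule $I_2$ bars nobody.

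On $I_1$, \OPT can deliver the packets of type $\theta_1$ before time $t$ and the others afterward, so $T^*\le3n/(2\rho)$. The expected latency of $\mathcal A$ is then at most $n/16$. In expectation, it must deliver at least $n/16$ packets of type $\theta_1$ on the fast channel before time $t$. Each epoch in which it delivers any of them needs a new batch and carries at most $\lambda\rho\Delta$ packets. Its expected cost before time $t$ is thus at least $n/(16\lambda\rho\Delta)$. The same holds on $I_2$, which agrees with $I_1$ until then.

On $I_2$, let $T=\lceil n/(\rho+1)\rceil\ge t$. \OPT admits $\rho t\le n/2$ packets of type $\theta_2$ at time zero. It reserves up to $T$ other packets for the slow channel and admits the rest, at most $\rho(T-t)$, at time $t$. It finishes by time $T$, which is optimal, with at most two batches and no evictions.
\end{proof}

\subsection{Evaluating the Stranding Sum}

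\begin{proof}[Proof of Corollary~\ref{cor:examples}]
We apply \eqref{eq:main}, with $\mu=\lambda/C$ in the upper bounds and $\mu=6\lambda$ in the lower bounds. Note that $k_0\le n/\rho$ and $\ell(k,s)\le k$. Let $S(k)$ be the set of packets whose smallest enclosing zone has at most $k$ packets. It contains every zone of size at most $k$, so $\ell(k,|S(k)|)=0$.

\smallskip\noindent{\it Part (A).} Only scales below $n/\mu$ contribute, so $\Gamma(\mu)\le2n/\mu$. Each chain contains at most $k$ packets of $S(k)$, because they all lie in the smallest zone enclosing the highest of them. Hence $|S(k)|\le wk$ and $\Gamma(w)=0$.

For the lower bound we may assume $2\mu\le\rho$, since otherwise $R(\lambda)\ge1$ suffices. Choose a scale $k\in(n/(4\mu),n/(2\mu)]$. Since $4\mu\le w$, we have $k\ge n/w$. The smallest zone containing $\lfloor kw/n\rfloor$ randomly chosen occupied types has between $k/2$ and $k$ packets. A set of at most $\mu k\le n/2$ packets covers at most half of this zone in expectation. Thus $\ell(k,\mu k)\ge k/4\ge n/(16\mu)$.

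\smallskip\noindent{\it Part (B).} Associate with type $\theta$ the cell $\prod_i((\theta_i-1)/\beta,\theta_i/\beta]$. For $k\le n$, the cells of $S(k)$ lie in the region $\{\xi\in[0,1]^d:\prod_i\xi_i\le k/n\}$. Computing its volume gives
$$
|S(k)|\le k\sum_{i=0}^{d-1}\frac{\ln^i(n/k)}{i!}\le k\bigl(1+\ln(n/k)\bigr)^{d-1}.
$$
So only scales below $n\exp(1-\mu^{1/(d-1)})$ contribute to $\Gamma(\mu)$, and $\Gamma(\mu)$ is at most twice this number.

For the lower bound, let $t$ be the least integer for which $r=\binom{t+d-1}{d-1}$ is at least $2^{d+2}\mu$. Then $t=O(\mu^{1/(d-1)})$. Again we may assume $2^t\le\rho$. Choose a scale $k\in[n2^{-t},2n2^{-t})$. There are $r$ vectors of nonnegative integers $(t_1,\dots,t_d)$ with sum $t$. Each defines a zone $\{\theta:\theta_i\le\beta2^{-t_i}\text{ for all }i\}$ of $n2^{-t}$ packets.

The \emph{corner} of such a zone consists of its types with $\theta_i>\beta2^{-t_i-1}$ for all $i$. The corners are disjoint, and each has at least $2^{-d}n2^{-t}$ packets. A set of at most $\mu k$ packets meets some corner in at most $\mu k/r\le2^{-d-1}n2^{-t}$ packets. Hence $\ell(k,\mu k)\ge2^{-d-1}n2^{-t}$, as required.
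\end{proof}

\section{Estimation of the Population}\label{sec:estimation}

We describe the setup for packets that do not know the population. It runs entirely on the slow channel.

\head{Initial Estimation.} The packets first run the estimator of \cite[Lemma~17]{bchy}. It takes a random time $\tau_0$ and returns a common value $N\ge4$. With suitable constants, there is an event $G_0$ of probability $1-O(n^{-10})$ on which $n\le N\le32n$ and $\tau_0=O(\log^2n)$. Moreover, $\mathrm E[(N+\tau_0)\mathbf 1_{\neg G_0}]=O(n^{-10})$.

\head{Prefix Estimation.} For each chain and each $r\in\{0,\dots,b\}$, the packets run a binary search over the prefixes of the chain. A prefix is tested by letting its packets use $p_v=2^{-r}$ while all others listen. The empty prefix counts as light, and a fictitious prefix beyond the whole chain counts as heavy. The search returns a light prefix $X_r$ whose successor is heavy. Let $X_{b+1}$ be the whole chain. Define $\widehat n(X)=2^r-1$, where $r$ is the least index with $X\subseteq X_r$.

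\begin{lemma}\label{lem:setup}
Suppose $\tau=w\log^2n\log(q+1)\le n$. With high probability, \eqref{eq:estimates} holds and $t_0=O(\tau)$. Every event $\mathcal B$ of probability $O(n^{-10})$ satisfies $\mathrm E[(t_0+nN)\mathbf 1_{\mathcal B}]=O(1)$.
\end{lemma}
\begin{proof}
There are at most $w(b+1)\lceil\log(q+1)\rceil$ tests of $h$ slots each. On $G_0$ this gives $t_0=O(\tau)$, including the padding to $F$ slots. There are then $O(n)$ tests, and with high probability all of them satisfy Lemma~\ref{lem:test}.

In that case $|X_r\cap V'|<2^r$ for every $r\le b+1$, so $|X\cap V'|\le\widehat n(X)$. If $\widehat n(X)=2^r-1$ with $r\ge1$, then $X$ contains the heavy successor of $X_{r-1}$. Hence $|X|>2^{r-1}/4$, and $\widehat n(X)\le8|X|$. For $r=0$ the estimate is zero. This proves \eqref{eq:estimates}.

In every execution, $t_0=\tau_0+O(nN)$. Thus $t_0+nN=O(n^2)$ on $G_0$, while the executions outside $G_0$ contribute $O(n^{-9})$ to its expectation. The last claim follows.
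\end{proof}

\end{document}
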